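# Minimax Redundancy for Large Alphabets When the Decoder May Query the Source

Claude

*Autonomous unpublished manuscript*

***Abstract*—Szpankowski and Weinberger studied the worst-case minimax redundancy of memoryless sources in which some symbol probabilities are known. We determine how much more is gained when the code chooses the known parameters. The source emits $n$ symbols from an alphabet of size $m$. The encoder knows the source, and the decoder may adaptively look up $M$ expectations under it while reading the codeword. If $n\to\infty$ and either $m=o(n)$ or $n=o(m)$, then, to first order in the unaided redundancy, each look-up saves $\frac12|\log(m/n)|$ bits until nothing is left. For $m=o(n)$, fixed symbol probabilities are therefore optimal to first order. For $n=o(m)$, where $O(n)$ symbol probabilities save only $O(n)$ bits, the minimax redundancy is $(n-M/2)^+\log(m/n)+o(n\log(m/n))$. Thus two look-ups per symbol are asymptotically necessary and sufficient to remove its leading term.**

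## I. Introduction

When the alphabet is larger than the sequence, much of a universal codeword is spent on naming the symbols that occur. Partial knowledge of the source should reduce this cost. We ask how far $M$ real parameters can reduce it if the code is free to choose them.

Let $\mathcal A$ be an alphabet of size $m\ge2$, and let $P(x^n)$ be the probability of $x^n\in\mathcal A^n$ under a memoryless source $P$. Logarithms are binary, $u^+=\max(u,0)$, and

$$\Lambda=|\log(m/n)|.$$

By Shtarkov's theorem [11], the worst-case minimax redundancy is within one bit of $d_{n,m}=\log D_{n,m}$, where $D_{n,m}=\sum_{x^n}\sup_PP(x^n)$. The work of Orlitsky and Santhanam [9], refined by Szpankowski and Weinberger [12], [13], gives

$$d_{n,m}=\begin{cases}\frac{m-1}{2}\Lambda+O(m),&m=o(n),\\ n\Lambda+O(n),&n=o(m).\end{cases}\tag{1}$$

Szpankowski and Weinberger also showed that if $M<m$ of the symbol probabilities are known and have sum $q$, then $D_{n,m}$ is replaced by

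$$\sum_{k=0}^n\binom nk(1-q)^kq^{n-k}D_{k,m-M}.\tag{2}$$

(Our $m$ counts all symbols, known or not.) Suppose that $n=o(m)$, $M\le m/2$, and $q$ is bounded away from 1. The last term of (2) then shows that this knowledge saves only $O(n)$ of the $n\Lambda$ bits. Other constrained families are studied in [1], [4], again with the constraint fixed before coding begins.

We let the decoder obtain any $M$ expectations $\sum_af(a)P(a)$, choosing each $f$ according to the bits and answers it has seen. This includes the model behind (2). It also includes arithmetic decoding, which consults the cumulative distribution (see [2] for a discussion of such queries). Theorem 1 is a lower bound for all codes of this kind. Theorem 2 matches it to first order in both ranges of (1), as $n\to\infty$.

The closest techniques come from adaptive sparse recovery. Indyk, Price and Woodruff [6] recover $n$ dominant coordinates among $m$ with $O(n\log\log(m/n))$ linear measurements; see also [8]. The lower bound of Price and Woodruff [10] is $\Omega(n+\log\log m)$, and Kamath and Price [7] treat a bounded number of rounds. These results hold up to constant factors, at constant success probability. Our problem requires the exact constant, together with the exact exponent of an exponentially small success probability.

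Our code borrows from [6] the idea of locating a symbol digit by digit inside a shrinking hash cell. It combines this with superposition and successive cancellation [3], staggered as in [5]. Orthogonalizing adaptive measurements against a Gaussian prior is standard (e.g., [10]). The main new step in the lower bound is to compare a heavy-tailed prior with all of its dilations at once.

## II. Main Results

A *decoder with $M$ look-ups* is a deterministic procedure that repeatedly takes one of three actions:

- it reads the next input bit;
- it names $f\in\mathbb R^{\mathcal A}$ and receives $\langle f,P\rangle=\sum_af(a)P(a)$;
- it halts and outputs a sequence in $\mathcal A^n$.

Each action is a Borel function of the preceding bits and answers, defined for arbitrary real answers. No run contains more than $M$ look-ups.

Let $\ell(x^n,P)$ be the least number of bits read in a run that outputs $x^n$ when the source is $P$. This is the code length available to an encoder that knows $P$. Define

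$$r_{n,m,M}=\inf_{\text{decoders}}\ \sup_P\ \max_{x^n:\,P(x^n)>0}\ \big[\ell(x^n,P)+\log P(x^n)\big].$$

For each $P$ the codewords are prefix-free, so $r_{n,m,M}\ge0$. Also, $d_{n,m}\le r_{n,m,0}\le d_{n,m}+1$. All constants implied by $O(\cdot)$ below are absolute.

**Theorem 1:** For every $M\ge0$:

(i) If $2\le m\le n$, then
$$r_{n,m,M}\ge\frac{(m-1-M)^+}{2}\,\Lambda-O(m).$$

(ii) If $m\ge4n$, then
$$r_{n,m,M}\ge\Big(n-\frac M2\Big)^+\Lambda-O(n\log\Lambda).$$

**Theorem 2:** For every $M\ge0$:

(i) If $2\le m\le n$, then looking up a fixed set of symbol probabilities gives
$$r_{n,m,M}\le\frac{(m-1-M)^+}{2}\,\Lambda+O(m).$$

(ii) If $n\ge2$ and $m\ge4n$, then
$$r_{n,m,M}\le\Big(n-\frac M2\Big)^+\Lambda+O\Big(n\sqrt\Lambda+\frac{n\Lambda}{\log n}\Big).$$

Together with (1), the theorems give one formula for both ranges.

**Corollary:** If $n\to\infty$ and either $m=o(n)$ or $n=o(m)$, then, uniformly in $M$,

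$$r_{n,m,M}=\Big(d_{n,m}-\frac M2\Big|\log\frac mn\Big|\Big)^++o(d_{n,m}).$$

**Remark 1.** Symbol probabilities cannot give the saving of Theorem 2(ii), even if they are chosen adaptively. For $m\ge n$, a decoder restricted to them has redundancy at least

$$n\log\frac m{n+M}-O(n).\tag{3}$$

This is proved in Section III-A.

**Remark 2.** General expectations fixed in advance do not suffice either. Tverberg's theorem [14] says that $(j-1)(M+1)+1$ points of $\mathbb R^M$ can be split into $j$ parts whose convex hulls meet. Hence some $j=\lceil m/(M+1)\rceil$ distributions with disjoint supports share the same $M$ expectations. Their mixtures force redundancy at least $d_{n,j}$. This is $(1-o(1))n\Lambda$ when $M=O(n)$ and $\log n=o(\log m)$.

**Remark 3.** Our bounds do not determine the leading constant when $m=\Theta(n)$, or when $n$ is bounded and $m\to\infty$.

Here is an informal account of the factor $\frac12$ for $n=o(m)$. It does not come from counting parameters, since $n+1$ random look-ups almost surely identify a source known to have $n$ atoms. The obstacle is the mass of the symbols that do not occur in $x^n$, which acts as noise and leaves about $\Lambda$ useful binary digits in each answer. A poorly located symbol can write only in the low digits. These can be read only after the symbols writing in the high digits have been subtracted, which requires their probabilities to high accuracy. As a result, half of the digits are spent on probabilities that the decoder does not otherwise need.

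## III. Analysis

### A. Proof of Theorem 1

Fix a decoder with worst-case redundancy $R<\infty$, and feed it an infinite sequence $\omega$ of fair coin flips. It outputs $x^n$ with probability at least $2^{-\ell(x^n,P)}$. Therefore

$$\Pr_\omega(\text{output}\in E)\ge2^{-R}P(E)\qquad\text{for all }P\text{ and all }E\subseteq\mathcal A^n.\tag{4}$$

Given $n$ disjoint blocks of symbols, a *transversal* is a set $S$ containing one symbol from each block. Let $E_S$ be the set of its $n!$ orderings.

To prove (3), take blocks of size $\lfloor m/n\rfloor$ and let $P$ be uniform on $S$, so that $P(E_S)\ge e^{-n}$. For fixed $\omega$, a decoder that asks only for symbol probabilities sees at most $\sum_{j\le n}\binom Mj\le\binom{n+M}n$ different answer strings as $S$ varies. Summing (4) over $S$ gives $\lfloor m/n\rfloor^ne^{-n}2^{-R}\le\binom{n+M}n$, and (3) follows.

For general look-ups we replace this count by an integral. Let $P_\lambda\in\mathbb R^{\mathcal A}$ be an affine function of $\lambda\in\mathbb R^N$, where $N\ge M$. Call $\lambda$ *valid* if $P_\lambda$ is a probability distribution. The decoder can be run on the answers $\langle f,P_\lambda\rangle$ whether or not $\lambda$ is valid.

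For fixed $\omega$, it asks at most $M$ affine questions about $\lambda$. Apply Gram–Schmidt orthogonalization to them, replacing redundant or missing questions by new ones. We obtain a *transcript* $y\in\mathbb R^M$, which determines the output, and an $M\times N$ matrix $A(y)$ with orthonormal rows. Row $i$ depends only on $y_1,\dots,y_{i-1}$, and $\lambda$ has transcript $y$ exactly when $A(y)\lambda=y$.

**Lemma 1:** (a) If $\lambda$ has a density, the density of the transcript at $y$ is its integral over the affine space $\{\lambda:A(y)\lambda=y\}$. That is, it can be computed as though $A(y)$ had been fixed in advance.

(b) Let $\{E_S\}$ be any family of disjoint subsets of $\mathcal A^n$. Let $\nu_S$ be finite absolutely continuous measures on $\mathbb R^N$, with transcript densities $\varphi_S$. If $\int\max_S\varphi_S(y)\,dy\le U$ for every $\omega$, then

$$2^RU\ge\sum_S\int_{\text{valid}}P_\lambda(E_S)\,\nu_S(d\lambda).\tag{5}$$

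*Proof:* Append $N-M$ questions that complete the rows of $A(y)$ to an orthonormal basis. The map from $\lambda$ to all $N$ answers is a bijection. It preserves Lebesgue measure, by induction on $N$ and Fubini's theorem along the first question. Integrating out the appended answers gives (a).

For fixed $\omega$, each transcript produces an output in at most one $E_S$. Hence $\sum_S\nu_S(\text{output}\in E_S)\le U$. Averaging over $\omega$ and using (4) gives (b). ∎

**Case: $m\le n$.**

Put $\rho=n/m$ and $N=m-1$. Since $R\ge0$, we may assume $\rho\ge64$ and $M\le N$. Let $P_\lambda(a)=\lambda_a/n$, where $\lambda_m=n-\sum_{a<m}\lambda_a$.

For each integer vector $k\in[\rho/4,\rho/2]^{N}$, put $k_m=n-\sum_{a<m}k_a$. Let $E_k$ consist of the sequences with symbol counts $k_1,\dots,k_m$, and let $\nu_k=\mathcal N(k,\rho I)$. There are at least $(\rho/8)^N$ such vectors.

With $\nu_k$-probability at least $2^{-m}$, we have $|\lambda_a-k_a|\le\sqrt\rho$ for all $a<m$. In that event $\lambda_a\ge\rho/8$ for $a<m$ and $\lambda_m\ge3n/8$, so

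$$\sum_{a\le m}k_a\ln\frac{k_a}{\lambda_a}\le\sum_{a\le m}\frac{(k_a-\lambda_a)^2}{\lambda_a}\le11m.$$

Stirling's formula then gives $P_\lambda(E_k)\ge e^{-12m}\rho^{-N/2}$. The right side of (5) is therefore at least $\rho^{N/2}e^{-O(m)}$.

Let $\psi$ be the transcript density under $\mathcal N(0,(\rho+\rho^2)I)$, and write $A=A(y)$. By Lemma 1(a) and the inequality

$$\frac{|y|^2}{\rho+\rho^2}\le\frac{|y-Ak|^2}{\rho}+\frac{|Ak|^2}{\rho^2},$$

we have $\varphi_k\le(1+\rho)^{M/2}e^{m/8}\psi$. Thus we can take $U=\rho^{M/2}e^{O(m)}$, and (5) proves Theorem 1(i).

**Case: $m\ge4n$.**

Put

$$L=\Big\lfloor\log\frac{m-1}n\Big\rfloor,\qquad T=2^L,\qquad N=nT.$$

Then $L=\Lambda+O(1)$, and we may assume $L\ge3$ and $M\le2n$. Divide $N$ of the symbols into $n$ blocks of size $T$. Give these symbols the masses $P_\lambda(a)=\lambda_a/(5NL^2)$, and assign the remaining mass to one further symbol. As above, $E_S$ is the set of orderings of a transversal $S$.

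*Step 1: The priors.* Let $w$ be the probability mass function of a vector $\sigma=(\sigma_1,\dots,\sigma_N)$ with independent entries satisfying

$$\Pr(\sigma_a=2^j)=2^{-j-1},\qquad j=0,1,\dots.$$

Let $\Xi_S$ be the set of $\sigma$ that equal 1 on $S$ and satisfy $\sum_a\sigma_a\le2NL$.

The event that $\sigma=1$ on $S$ and all $\sigma_a\le T$ has probability at least $2^{-n}(1-\frac1{2T})^N\ge4^{-n}$. Given this event, each entry has mean at most $L$. Markov's inequality yields $w(\Xi_S)\ge2^{-2n-1}$.

Let $g$ be standard Gaussian in $\mathbb R^N$. Let $h$ be independent of $g$, uniform on $[1,2]^S$, and zero off $S$. Denote by $\nu_{S,\sigma}$ the law of

$$\lambda_a=\sigma_a(L+g_a)+Th_a,$$

and put $\nu_S=\sum_{\sigma\in\Xi_S}w(\sigma)\nu_{S,\sigma}$.

Since $\Pr(|g_a|>L)\le e^{-L^2/2}\le\frac1{2T}$, all $|g_a|$ are at most $L$ with probability at least $2^{-n}$. In that event, for $\sigma\in\Xi_S$, we have $\lambda\ge0$ and $\sum_a\lambda_a\le4NL^2+2N\le5NL^2$. So $\lambda$ is valid, and $P_\lambda(a)\ge1/(5nL^2)$ on $S$. It follows that $P_\lambda(E_S)\ge(5eL^2)^{-n}$. There are $T^n$ transversals, so

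$$\sum_S\int_{\text{valid}}P_\lambda(E_S)\,\nu_S(d\lambda)\ge T^nL^{-O(n)}.\tag{6}$$

*Step 2: The reference laws.* For $s=0,\dots,L-1$, let $\psi_{s,\sigma}$ be the transcript density when

$$\lambda_a=\sigma_a(L+2^sLg_a).$$

Put $\psi_s=\sum_\sigma w(\sigma)\psi_{s,\sigma}$, where the sum is over all $\sigma$. These $L$ probability densities do not depend on $S$. We shall prove that

$$\varphi_S(y)\le T^{M/2}L^{O(n)}\sum_{s=0}^{L-1}\psi_s(y)\qquad\text{for all }S,\ y.\tag{7}$$

Then we can take $U=T^{M/2}L^{O(n)}$, and Theorem 1(ii) follows from (5) and (6).

Fix $y$, $S$ and $\sigma\in\Xi_S$. Write $A=A(y)$, with a subscript selecting columns, and set

$$C=A\,\mathrm{diag}(\sigma_a^2)A^{\top},\qquad z=C^{-1/2}(y-LA\sigma),\qquad V=TC^{-1/2}A_S,$$

$$c=(2\pi)^{-M/2}(\det C)^{-1/2}.$$

Let $v_1,\dots,v_M\ge0$ be the square roots of the eigenvalues of $VV^\top$, and let $t_i=\log\max(1,v_i)$.

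*Step 3: An upper bound on the true density.* By Lemma 1(a), the transcript density of $\nu_{S,\sigma}$ is

$$\varphi_{S,\sigma}(y)=c\int_{[1,2]^S}e^{-|z-Vh|^2/2}\,dh.$$

Let $h^*$ minimize $|z-Vh|$ over the cube, and put $\zeta=z-Vh^*$. By convexity of the cube, every $h$ in it satisfies

$$|z-Vh|^2\ge|\zeta|^2+|V(h-h^*)|^2.$$

Also $|h-h^*|^2\le n$. Consequently,

$$\varphi_{S,\sigma}(y)\le c\,e^{(n-|\zeta|^2)/2}\int_{\mathbb R^S}e^{-(|Vu|^2+|u|^2)/2}du\le c\,e^{-|\zeta|^2/2}(2\pi e)^{n/2}\,2^{-\sum_it_i}.\tag{8}$$

*Step 4: A lower bound on a reference density.* Fix $s$, and let $k$ be the number of $i$ with $t_i>s$. We show that about $k$ symbols of $S$ suffice to explain $y$ at resolution $2^s$.

Consider the polytope of all $h'\in[0,L]^S$ for which $h'-h^*$ is orthogonal to the $k$ leading right singular vectors of $V$. It contains $h^*$. Choose a vertex $h'$ that minimizes the sum of the coordinates, and let $K\subseteq S$ be its support.

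At most $k$ coordinates of a vertex lie strictly between $0$ and $L$. The sum of all coordinates is at most $2n$, so at most $2n/L$ of them equal $L$. Together with the orthogonality condition, this gives

$$|K|\le k+\frac{2n}L,\qquad|V(h^*-h')|\le2^s|h^*-h'|\le2^sL\sqrt n.\tag{9}$$

Obtain $\sigma'$ from $\sigma$ by raising the entries in $K$ from 1 to $2^{L-s}$. Then

$$w(\sigma')=2^{-(L-s)|K|}w(\sigma)\ge2^{-(L-s)k-2n}w(\sigma).\tag{10}$$

Under the reference law indexed by $(s,\sigma')$, with $A$ held fixed, $C^{-1/2}(A\lambda-LA\sigma)$ is Gaussian with mean $\beta V\mathbf 1_K$ and covariance

$$\Gamma=L^2\big(4^sI+\theta V_KV_K^\top\big).$$

Here $\beta=L(2^{-s}-2^{-L})\in[0,L]$ and $\theta=1-4^{s-L}\in[\frac34,1]$. Since $\Gamma\preceq L^2(4^sI+VV^\top)$,

$$(\det\Gamma)^{1/2}\le(2L)^M\,2^{\sum_i\max(s,t_i)}.$$

The deviation of $z$ from the mean is

$$\xi=z-\beta V\mathbf 1_K=\big[\zeta+V(h^*-h')\big]+V(h'-\beta\mathbf 1_K).$$

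The vector $h'-\beta\mathbf 1_K$ is supported on $K$ and has norm at most $L\sqrt n$. Now $\Gamma=ZZ^\top$ for $Z=[\,2^sLI,\ \sqrt\theta LV_K\,]$, and $(Zu)^\top\Gamma^{-1}Zu\le|u|^2$ for every $u$. With (9), this gives

$$\xi^\top\Gamma^{-1}\xi\le\frac{2|\zeta|^2+2\cdot4^sL^2n}{4^sL^2}+\frac{n}{\theta}\le|\zeta|^2+4n.$$

By Lemma 1(a), therefore,

$$\psi_{s,\sigma'}(y)\ge c\,e^{-|\zeta|^2/2-2n}(2L)^{-M}\,2^{-\sum_i\max(s,t_i)}.\tag{11}$$

*Step 5: Choosing the dilation.* Combining (8), (10) and (11), and using $M\le2n$, we obtain

$$w(\sigma)\varphi_{S,\sigma}(y)\le L^{O(n)}\,2^{\Phi_s}\,w(\sigma')\psi_{s,\sigma'}(y),\tag{12}$$

where

$$\Phi_s=\sum_{i=1}^M\Big[(s-t_i)^++(L-s)\mathbf 1\{t_i>s\}\Big].$$

Sum the $i$th bracket over $s=0,\dots,L-1$. With $j=\min(L,\lceil t_i\rceil)$, the result is at most

$$\sum_{s=0}^{j-1}(L-s)+\sum_{s=j}^{L-1}(s-j+1)=\frac{L(L+1)}2,$$

whatever the value of $t_i$. Hence some $s=s(\sigma)$ satisfies $\Phi_s\le M(L+1)/2$.

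Use this $s$ in (12), and sum over $\sigma\in\Xi_S$ with $y$ and $S$ fixed. No pair $(s,\sigma')$ occurs twice, because $\sigma$ is recovered from $\sigma'$ by resetting its entries on $S$ to 1. This proves (7), and with it Theorem 1(ii). ∎

### B. Proof of Theorem 2

**Case: $m\le n$.**

We may assume $M\le m-1$. Put $m'=m-M$. The decoder looks up $M$ fixed symbol probabilities and uses Shtarkov's code for the resulting family. Since $D_{k,m'}$ is nondecreasing in $k$, (2) bounds the redundancy by $d_{n,m'}+1$.

Grouping sequences by type and using $k^ke^{-k}/k!\le\binom{2k}k4^{-k}$, we get

$$D_{n,m'}\le e\sqrt n\,[z^n](1-z)^{-m'/2}=\frac{e\sqrt n\,\Gamma(n+m'/2)}{n!\,\Gamma(m'/2)}\le\Big(\frac n{m'}\Big)^{(m'-1)/2}e^{O(m')},$$

where $\Gamma$ now denotes the gamma function. As $m'\log(m/m')=O(m)$, Theorem 2(i) follows.

**Case: $m\ge4n$.**

Put $b=\lceil\log m\rceil$, $b_0=\lceil\log n\rceil$, and now $L=b-b_0$. Then $L\ge2$ and $|L-\Lambda|<1$. Fix $P$ and a sequence $x^n$ of positive probability.

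*Step 1: Labels.* Identify $\mathcal A$ with a subset of the field $\mathbb F_{2^b}$. For $\gamma\ne0$, the *label* of $a$ is the $b$-bit coordinate vector of $\gamma a$, followed by zeros. Let $W(a,u)$ be the total probability of the symbols other than $a$ whose labels agree with that of $a$ in the first $u$ bits. It vanishes for $u\ge b$, and its mean over uniform nonzero $\gamma$ is at most $2^{-u}$. Thus

$$G(a)=1+\sum_{u=b_0}^{b-1}2^uW(a,u)$$

has mean at most $L+1$. By Jensen's inequality, the encoder can choose $\gamma$ so that $\sum\log G(a)\le n\log(L+1)$, where the sum is over the distinct symbols of $x^n$.

List these symbols in label order as $a_1,a_2,\dots$, with counts $k_i$ and probabilities $p_i$. Define

$$b_i=\min\big\{b,\ \max\{b_0,\lceil\log(G(a_i)/p_i)\rceil\}\big\}.$$

Then

$$W(a_i,b_i+u)\le2^{-u}p_i\qquad\text{for all integers }u\ge0.\tag{13}$$

*Step 2: The header.* The encoder sends the following fields.

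1. The multiplier $\gamma$, in $b$ bits.
2. The composition $(k_1,k_2,\dots)$ of $n$, in $n-1$ bits.
3. The nondecreasing list of the $b_0$-bit label prefixes, by unary differences, in at most $3n$ bits.
4. For each $i$, the number $b_i$ in $\lceil\log(L+1)\rceil$ bits, followed by bits $b_0+1,\dots,b_i$ of the label.
5. The rank of $x^n$ among the arrangements of the $a_i$ with counts $k_i$, in at most $1+\sum_ik_i\log(n/k_i)$ bits.

We have

$$b_i-b_0\le\Big(\log\frac1{np_i}\Big)^++\log G(a_i)+1.$$

Moreover, $k_i\log(np_i/k_i)$ is at most $\log(np_i)$ if $np_i<1$, and at most $np_i$ otherwise. Hence

$$\sum_ik_i\log\frac n{k_i}+\log P(x^n)\le n-\sum_i\Big(\log\frac1{np_i}\Big)^+.$$

Adding up the fields gives

$$\text{header length}+\log P(x^n)\le b+O(n\log L).\tag{14}$$

It remains to complete the labels with $b_i<b$. Renumber these symbols, in order, as $1,\dots,n'$, where $n'\le n$. Each lacks at most $L$ bits and has $p_i\ge2^{-b}$.

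*Step 3: Digits.* Set

$$J=\big\lceil\min\{\sqrt L,\tfrac12\log n\}\big\rceil,\qquad\delta=\lceil L/J\rceil,\qquad B=2^{\delta+3},\qquad u_0=\delta+3J+2,$$

$$H=\min\{n',\lfloor M/2\rfloor\},\qquad\tau_j=2^{J-j}-1\quad(1\le j\le J).$$

Call $i$ *active* if $\tau_1<i\le H$. The encoder sends the missing bits of all inactive labels, at a cost of at most

$$\big((n-M/2)^++2^J\big)L.\tag{15}$$

For each active $i$, it sends the next $u_0$ label bits. It also sends $\tilde p_i$, the truncation of $p_i$ to $\delta+3$ binary digits after the leading one. Thus $1\le p_i/\tilde p_i\le1+1/B$.

The exponent of $\tilde p_i$ is described through the integer $\lfloor\log p_i\rfloor+b_0\ge-L$. After a sign bit, a negative value is sent in $O(\log L)$ bits and a nonnegative value in unary. The unary fields take at most $\sum_i(2^{b_0}p_i+1)\le3n$ bits. The total cost for the active symbols is therefore

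$$O\big(n(\delta+J+\log L)\big).\tag{16}$$

This ends the codeword. For active $i$, split the next $J\delta\ge L$ label bits into digits $c_{i,1},\dots,c_{i,J}\in\{0,\dots,2^\delta-1\}$. The decoder will obtain these by look-ups.

Define $f_{i,j}(a)=B^{j-1}c/\tilde p_i$ if the label of $a$ agrees with that of $a_i$ in the first $b_i+u_0+(j-1)\delta$ bits and its next $\delta$ bits spell $c$. Put $f_{i,j}(a)=0$ otherwise. The decoder can form $f_{i,j}$ as soon as it knows $c_{i,1},\dots,c_{i,j-1}$. By (13),

$$\langle f_{i,j},P\rangle=B^{j-1}c_{i,j}\frac{p_i}{\tilde p_i}+\varepsilon_{i,j},\qquad0\le\varepsilon_{i,j}\le\tfrac12\,8^{\,j-1-J}.\tag{17}$$

*Step 4: Superposition.* For $t=1,\dots,H$, let

$$F_t=\sum_{j:\ t+\tau_j\text{ active}}f_{t+\tau_j,\,j}.$$

We say that symbol $t+\tau_j$ occupies *level $j$* of $F_t$. Call an active $i$ *finished* when the decoder knows both $a_i$ and $p_i$.

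We claim that the digit at level $j$ can be read from $\langle F_t,P\rangle$ once the symbols at all higher levels of $F_t$ are finished. To see this, subtract their main terms in (17), which are known, and divide by $B^{j-1}$. The result differs from the desired digit for three reasons.

- The factor $p_i/\tilde p_i$ contributes at most $2^\delta/B=1/8$.
- The main terms of the lower levels contribute at most $2^\delta(1+1/B)/(B-1)<1/7$, since $B\ge16$.
- All the terms $\varepsilon$ together contribute at most $1/14$.

The total is less than $1/2$, so rounding gives the digit.

*Step 5: The schedule.* In round $t=1,\dots,H$, the decoder looks up $\langle F_t,P\rangle$. If $t$ is active, it occupies the top level of $F_t$, because $\tau_J=0$. The decoder then reads its last digit, identifies $a_t$, and looks up $p_t$. This finishes $t$. At most $2H\le M$ look-ups are made in all.

We must check that $F_t$ can be formed in round $t$. Assume inductively that all earlier rounds have been carried out, so that every active index below $t$ is finished. Let $i=t+\tau_j$ be active, and let $l<j$. The digit $c_{i,l}$ lies at level $l$ of $F_{i-\tau_l}$, and $1\le i-\tau_l<t$. Since $\tau_l=2\tau_{l+1}+1$, the symbols at higher levels of that look-up have indices at most

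$$i-\tau_l+\tau_{l+1}=i-\tau_{l+1}-1\le i-\tau_j-1<t.$$

They are finished, so $c_{i,l}$ can be read by Step 4. Hence every summand of $F_t$ is available, which completes the induction. After round $H$ the decoder knows all the symbols, and it recovers $x^n$ from the header.

Finally, add (14), (15) and (16). Since $2^J\le2\sqrt n$, $J\le\sqrt L+1$, and $\delta=O(\sqrt L+L/\log n)$, the redundancy is at most

$$\Big(n-\frac M2\Big)^+L+O\Big(n\sqrt L+\frac{nL}{\log n}\Big).$$

This proves Theorem 2(ii). ∎
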